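\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{defi}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Old Queries Can Replace the Second Query When Losses Recur}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lazy zeroth-order (ZO) methods reuse an old function value when the loss has barely changed. We ask what old values are worth when the losses change abruptly but \emph{recur}, and the learner is never told which loss it faces. We show that the time since a loss last appeared acts like a feedback delay. In particular, on any sequence containing at most $K$ distinct convex Lipschitz losses, one query per round gives regret $O(\sqrt{(d+K\log T)T})$. This is the two-point rate for $K\le d/\log T$, and it needs no bound on the size or temporal variation of the losses. For cyclic or reshuffled orders we obtain $O(\sqrt{(d+K)T})$, and we prove that the term $\sqrt{KT}$ is necessary in high dimension. The main tool is a one-query gradient estimator with negligible bias and second moment $O(d)$. It needs only a list that contains the correct baseline somewhere, to polylogarithmically many bits.
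\end{abstract}

\section{Introduction}
In online ZO optimization, a second query per round is valuable because it supplies a baseline. Subtracting two values of the same loss removes its unknown level and leaves a directional derivative. Often, however, the loss changes between any two evaluations. For example, each evaluation may be made on a different user, minibatch or operating condition.

We work in online convex optimization. In round $t=1,\dots,T$, the learner plays $x_t\in\X\subset\mathbb R^d$, chooses one query point, and observes the value of a convex loss $f_t$ there. Its regret is
\begin{equation}\label{eq:regret}
\Reg\triangleq\EE\sum_{t=1}^T f_t(x_t)-\min_{x\in\X}\sum_{t=1}^T f_t(x).
\end{equation}
With two queries per round, the optimal regret is of order $\sqrt{dT}$ \cite{duchi,shamir}.

The LAZO method of Xiao, Ling and Chen \cite{lazo} uses the previous answer as the baseline whenever it is close to the current answer, and otherwise makes a second query. They prove $O(\sqrt{dT})$ regret under a symmetry assumption on this test. They also propose, without analysis, a variant that searches the last $H$ rounds for close answers. A long memory suggests a benefit unrelated to slow variation: consecutive losses may be very different, yet the current loss may have been seen before. This leads to our question.
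\begin{center}
\emph{If losses recur without labels, can one query per round do the work of two?}
\end{center}
It can when they recur within about $d$ rounds, and in general this threshold cannot be raised. The learner does not even have to work out which old answer belongs to the current loss.

\subsection{Related works}
The closest results fall into three groups.

\textbf{One-point ZO.} For bounded losses on a ball, spherical smoothing gives regret $O(\sqrt d\,T^{3/4})$ \cite{fkm}. Methods with $\sqrt T$ regret pay more in dimension, for example $d^{5/2}$ for adversarial losses \cite{lattimore} and $d^{3/2}$ for stochastic ones \cite{fokkema}, up to logarithms. Under Gaussian noise, Rajaraman and Han \cite{rh} prove a lower bound of order $\min\{\sqrt d\,T^{3/4},d^{4/3}\sqrt T\}$ for $T\gtrsim d^2$. Some structure is therefore needed to reach $\sqrt{dT}$.

\textbf{Reusing old queries.} Residual feedback \cite{residual} always subtracts the previous answer. Ye and Chang \cite{ye} show that it attains the two-point rate for a fixed convex Lipschitz loss, which is our case $K=1$. For stochastic losses with value variance $\sigma_0^2$, their bound is $O(d^2\sigma_0^2/\alpha^4)$ queries for accuracy $\alpha$, even if only two distinct losses occur. For a fixed loss queried on the ball, $\Omega(d/(\alpha^2\log(1/\alpha)))$ queries are necessary when $\alpha\ge d^{-1/2}$ \cite{zhang}.

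\textbf{Anonymous components and delays.} Arjevani et al.\ \cite{arjevani} minimize finite sums without component indices by exploiting the finite support of the noise. Their oracle returns gradients and can evaluate one component at several points. Our bounds resemble those for delayed feedback \cite{quanrud,thune}, although here every answer arrives immediately. Section~\ref{sec:ext} uses random lifetimes with importance weights, an idea that Ryabchenko, Attias and Roy \cite{capacity} use to track delayed feedback with limited capacity.

\subsection{Our contributions}
Let $\rho_t$ be the number of rounds since $f_t$ last appeared.
\begin{itemize}
\item[\bf C1)] We construct a gradient estimator from one query and an unlabeled list of candidate baselines. If the list contains the correct one, the bias is $O(1/T)$ and the second moment is $O(d)$, however the other entries are placed.
\item[\bf C2)] For any reuse horizon $H$, we obtain regret $O(\sqrt{(d+H)T}+\#\{t:\rho_t>H\})$. For any order of $K$ distinct losses, we obtain $O(\sqrt{(d+K\log T)T})$. Neither result uses a second query or a symmetry assumption.
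\item[\bf C3)] We prove that, in high dimension, every one-query algorithm has regret $\Omega(\sqrt{KT})$ on some cyclic sequence of $K$ losses. Labels would not help.
\end{itemize}

\section{List Decoding for Zeroth-Order SGD}
This section develops the estimator and the resulting \textbf{LI}st-decoded \textbf{ZO} method, \textbf{LIZO}.

\subsection{Preliminaries}
Let $\mathbb B$ and $\mathbb S$ be the unit ball and sphere of $\mathbb R^d$. The letter $C$ denotes universal constants. We assume $T\ge\max\{d,2\}$, since always $\Reg\le2T$.

\begin{assumption}[Losses]\label{as:loss}
The set $\X\subseteq\mathbb B$ is nonempty, closed and convex. The losses $f_t:\mathbb R^d\to\mathbb R$ are convex, $1$-Lipschitz and fixed in advance.
\end{assumption}
For radius $R$ and Lipschitz constant $L$, all regret bounds are multiplied by $LR$. As in \cite{lazo,shamir}, queries may lie outside $\X$. We use the parameters
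\begin{equation}\label{eq:par}
A=10\ln T,\quad \Lambda=\sqrt{A/d},\quad k=\lceil(3+\log_2T)^2\rceil,\quad
\lambda=\frac1{4kA},\quad S=\lceil A/\lambda\rceil,\quad M=T^5 .
\end{equation}

\begin{assumption}[Precision]\label{as:prec}
A query at $w$ in round $t$ returns $\tilde f_t(w)$, where $\tilde f_t$ is a measurable function fixed in advance and $|\tilde f_t-f_t|\le\varepsilon\triangleq M^{-2S-1}$.
\end{assumption}
This includes the exact oracle of \cite{lazo}. It also allows rounding to $O(\log^5T)$ binary places, and losses that recur only up to that precision.

\begin{defi}[Reuse distance]
Let $\rho_t=\min\{\tau\ge1:f_{t-\tau}=f_t\}$ and $\rho_t^+=\min\{\tau\ge1:f_{t+\tau}=f_t\}$, where indices lie in $\{1,\dots,T\}$ and $\min\emptyset=\infty$. Put $N_H=\#\{t:\rho_t>H\}$.
\end{defi}
The sequences $(\rho_t)$ and $(\rho_t^+)$ are rearrangements of each other. If there are $K$ distinct losses, then $K$ of the $\rho_t$ are infinite and the others sum to at most $KT$.

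\subsection{Observation: The nearest old value is a bad baseline}
Suppose we hold a list of values at a point $a$, one of which is $c=f_t(a)$. We observe $y=f_t(a+\delta u)$ with $u\sim U(\mathbb S)$. The natural lazy estimator is $(d/\delta)(y-\hat c)u$, where $\hat c$ is the entry nearest to $y$.

Now let the list be $\{c+j\delta/n:|j|\le n\}$, which $2n+1$ linear losses can produce. Then $|y-\hat c|\le\delta/(2n)$. By Cauchy--Schwarz, the estimator's mean has norm at most $\sqrt d/(2n)$, whatever the gradient is. The baseline follows the perturbation and cancels the signal. Such an example exists for every $\delta$ fixed in advance.

\subsection{Key idea: Correct a wrong guess at a finer scale}\label{sec:key}
We draw $\delta$ at random from a ladder of scales. At each scale we guess the next digit of $c$ by plurality vote. A finer scale reveals that digit, so it can reproduce the coarse estimate and cancel its error.

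\textbf{Cells.} Fix a shift $\theta\in[0,1)$. For $0\le j\le S$, the grid $\theta+M^{-2j}\mathbb Z$ cuts $\mathbb R$ into half-open \emph{cells} of depth $j$. The \emph{children} of a cell are the cells of the next depth inside it.

Let $\mathcal L_0,\dots,\mathcal L_m$ be lists of at most $T$ reals each, with $m\le2+\log_2T$. Only Section~\ref{sec:ext} needs more than one list. A cell is \emph{occupied} if some list meets it, and its \emph{rank} is the least index of such a list. Let $I$ be an occupied cell of rank $i$ and depth less than $S$. Its \emph{favorite child} $I^*$ is the child with the most entries of $\mathcal L_i$, with ties broken to the left.

\textbf{Response functions.} Put $\delta_j=M^{1-2j}$ and $\psi(z)=\max\{-\Lambda,\min\{z,\Lambda\}\}$. Cells $I$ of depth $0$ have $\psi_I=\psi$. If $I'$ has depth $j$ and its parent $I$ is occupied, define
\begin{equation}\label{eq:rec}
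\Delta(I')=\frac{\inf I'-\inf I^*}{\delta_j},\qquad
\psi_{I'}(z)=\frac{\psi_I(z)-\lambda\,\psi_I(z+\Delta(I'))}{1-\lambda}.
\end{equation}
In particular, $\psi_{I^*}=\psi_I$.

\textbf{The estimator.} A \emph{probe} at $a$ draws $u\sim U(\mathbb S)$ and an independent $J$ with $\PP(J=j)=\lambda(1-\lambda)^{j-1}$ for $j\ge1$. It queries $y=\tilde f_t(a+\delta_Ju)$. If $J\le S$ and the cell $I$ of depth $J-1$ containing $y$ is occupied, it returns
\begin{equation}\label{eq:est}
\tilde g_t=d\,\psi_I\Big(\frac{y-\inf I^*}{\delta_J}\Big)\,u .
\end{equation}
Otherwise it returns $\tilde g_t=0$.

The plurality vote is the halving algorithm \cite{littlestone}. Sampling one term of a telescoping sum is a standard debiasing device \cite{rhee}, which Ma and Huang \cite{ma} apply to the finite-difference error of ZO estimators. Recursion \eqref{eq:rec} uses it to remove the error of a wrongly guessed baseline.

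Algorithm~\ref{alg:lizo} holds the query location fixed during a block and spends some rounds filling the list.

\begin{algorithm}[ht]
\caption{LIZO with reuse horizon $H$}\label{alg:lizo}
\begin{algorithmic}[1]
\State Set $B=d+H$ and $\eta=1/\sqrt{BT}$. Pick $\bar x_1\in\X$.
\For{each block $b=1,2,\dots$ of $2B$ rounds}
\State Play $\bar x_b$ throughout the block.
\State Draw $\xi_b\sim U(\mathbb B)$ and a shift $\theta_b\sim U[0,1)$. Set the \emph{anchor} $a_b=\bar x_b+\xi_b/T$.
\State Choose the first or second half of the block by a fair coin.
\State In each round of the chosen half, independently with probability $1/2$, probe at $a_b$.
\State In all other rounds (\emph{reference rounds}), query $a_b$ and add the answer to this block's list.
\State At the end, compute $G_b=4\sum_{\text{probes }t}\tilde g_t$ and $\bar x_{b+1}=\Pi_\X(\bar x_b-\eta G_b)$.
\EndFor
\end{algorithmic}
\end{algorithm}

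\section{Theoretical Analysis}
We state the guarantees here and give all proofs in the appendices.

\subsection{Challenge: Corrections can compound}
A correction is itself computed with a guessed baseline, so errors could grow from one scale to the next. They stay small because few guesses are wrong. For $c\in\mathbb R$, let $I_0\supset\dots\supset I_S$ be the cells containing $c$. Call $j$ a \emph{miss} if $I_{j-1}$ is occupied and $I_j\ne I_{j-1}^*$.

\begin{lemma}[Few misses]\label{lm:miss}
Every $c$ has at most $k$ misses. Whenever $\psi_{I_j}$ is defined, it is $2$-Lipschitz and satisfies $|\psi_{I_j}|\le2\Lambda$ and $|\psi_{I_j}-\psi|\le1/\sqrt d$.
\end{lemma}

We analyze an \emph{ideal} version of each algorithm, which differs in two ways. Its lists hold exact values, and in \eqref{eq:est} it takes $I$ to be the cell containing $f_t(a)$ rather than $y$. The random shift makes the difference negligible.

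\begin{lemma}[Idealization]\label{lm:ideal}
For Algorithm~\ref{alg:lizo} and for the algorithm of Section~\ref{sec:ext}, the regrets of the actual and ideal versions differ by at most $C$.
\end{lemma}

\begin{lemma}[Bias and second moment]\label{lm:est}
Let Assumptions~\ref{as:loss}--\ref{as:prec} hold. Fix $x$ and let $a=x+\xi/T$ with $\xi\sim U(\mathbb B)$. Let $\mathcal D$ consist of $a$, the shift and the lists, with any joint law, and let $(u,J)$ be independent of $\mathcal D$. The ideal estimator satisfies
\begin{enumerate}
\item[(a)] $\|\EE[\tilde g_t\mid\mathcal D,J]\|\le3$;
\item[(b)] $\EE\|\tilde g_t\|^2\le Cd$;
\item[(c)] $\|\EE\tilde g_t-\EE\nabla f_t(a)\|\le C/T+4\,\PP(f_t(a)\text{ is in no list})$.
\end{enumerate}
\end{lemma}
The bound in (b) has the same order as that of the symmetric two-point estimator \cite{shamir}. Distinct losses may have equal or arbitrarily close values at $a$.

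\subsection{Results for a given reuse horizon}
\begin{theorem}[LIZO with horizon $H$]\label{thm:H}
Under Assumptions~\ref{as:loss}--\ref{as:prec}, for every integer $H\ge1$, Algorithm~\ref{alg:lizo} makes one query per round, within distance $2/T$ of the point played, and
\[
\Reg\le C\big(\sqrt{(d+H)T}+N_H\big).
\]
\end{theorem}
Since the queries are so close to the plays, the bound also holds if the learner is charged at its query points.

Suppose $K$ losses are presented in \emph{epochs}, each an arbitrary permutation of all $K$. Then $N_{2K}=K$, so $\Reg=O(\sqrt{(d+K)T})$. For $K\le d$ this is the two-point rate, with no logarithmic factor.

\subsection{A matching lower bound}
\begin{theorem}[Long reuse distances are costly]\label{thm:lb}
There is a universal constant $C_0$ with the following property. Let $\X=\mathbb B$, $T=nK$ and $d\ge C_0\,n^3\sqrt K\log^{3/2}(2T)$. Fix any order consisting of $n$ epochs, and reveal it to the learner. For every randomized algorithm making one exact query per round anywhere in $\mathbb R^d$, there are convex $1$-Lipschitz losses $F_1,\dots,F_K$, with $|F_j|\le1$ on $\mathbb B$, on which
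\[
\Reg\ge\sqrt{KT}/24 .
\]
\end{theorem}
For example, take $K=d^{1+\beta}$ with $0\le\beta<1$, and any $n$ up to a small multiple of $d^{(1-\beta)/6}/\sqrt{\log d}$. By Theorems~\ref{thm:H} and~\ref{thm:lb}, the minimax one-query regret is then $\Theta(\sqrt{KT})$, while two queries give $O(\sqrt{dT})$. Some upper limit on $K$ is unavoidable in Theorem~\ref{thm:lb}, because the bound of \cite{fkm} is below $\sqrt{KT}$ once $K\gg d\sqrt T$.

\section{Extension to Arbitrary Orders}\label{sec:ext}
For $K$ losses in an arbitrary order, $N_H\le K+KT/H$. Theorem~\ref{thm:H} then gives $O(\sqrt{dT}+K^{1/3}T^{2/3})$, where the second term comes from rare losses. To handle them, we keep a few old anchors alive and let a probe wait for its baseline.

\textbf{Windows.} Fix $\eta\in[1/T,1/d]$ and use blocks of $d$ rounds. Write $b(t)$ for the block of round $t$. Put $h_0=1$ and $h_i=2^{i-1}$ for $i\ge1$. Let $m\ge1$ be least with $dh_m\ge1/\eta$. Then $dh_m\le2/\eta$ and $m\le2+\log_2T$.

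Set $V_0(b)=\{b\}$. For $1\le i\le m$, let $D_i(b)$ be the dyadic interval of $h_i$ blocks containing $b$, and let $V_i(b)$ be the next $h_i$ blocks after $D_i(b)$. Let $e_i(b)$ be the last block of $V_i(b)$. Then
\begin{equation}\label{eq:win}
b+h_i\le e_i(b)<b+2h_i\quad(i\ge1),\qquad V_0(b)\cup\dots\cup V_i(b)=\{b,\dots,e_i(b)\}.
\end{equation}

\textbf{Lifetimes.} Every dyadic interval of at least two blocks has a fair coin that selects one of its halves. Its \emph{winner} is the winner of the selected half, and a single block is its own winner. Block $b$ is \emph{alive at level $i$} if $i=0$ or $b$ wins $D_i(b)$. This has probability $1/h_i$, and it implies that $b$ is alive at all lower levels.

\textbf{Queries.} Block $b$ plays $\bar x_b$ and draws $a_b,\theta_b$ as before. Each round independently receives a \emph{color}. With probability $1/2$ the color is ``probe'', and the round probes at the current anchor. Each color $i\in\{0,\dots,m\}$ has probability $q=1/(2m+2)$. A round $s$ of color $i$ queries $a_b$, where $b$ is the unique block alive at level $i$ with $b(s)\in V_i(b)$. If there is no such block, its query is unused.

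The list $\mathcal L_i(b)$ consists of the values at $a_b$ of the rounds of color $i$ in $V_i(b)$. It is defined for every $b$, and the learner observes it if $b$ is alive at level $i$.

\textbf{Updates.} For a probe $t$ in block $b$, define $\tilde g_t$ from $\mathcal L_0(b),\dots,\mathcal L_m(b)$. If $J\le S$ and its cell $I$ is occupied, let $i_t$ be the rank of $I$ and put
\[
W_t=2h_{i_t}\mathbf 1\{b\text{ is alive at level }i_t\}.
\]
For all other rounds put $i_t=0$, $W_t=0$ and $\tilde g_t=0$. The \emph{delivery block} of round $t$ is $e(t)=e_{i_t}(b(t))$. Starting from $p_1=0$, set
\begin{equation}\label{eq:upd}
\bar x_b=\Pi_\X(p_b),\qquad U_b=\sum_{t:\,e(t)=b}W_t\tilde g_t,\qquad p_{b+1}=p_b-\eta(U_b+3d\,\nu_b).
\end{equation}
Here $\nu_b$ is the unit vector along $p_b-\bar x_b$, or $0$ if $p_b\in\X$. This penalty replaces projection, as in \cite{cutkosky}.

The update uses only observed data. The ancestors of a cell of rank $i$ have rank at most $i$. Hence $i_t$ and $\tilde g_t$ are determined by the lists up to index $i_t$, and if $W_t\neq0$ these have been observed by the end of block $e(t)$.

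\begin{theorem}[LIZO for arbitrary orders]\label{thm:any}
Under Assumptions~\ref{as:loss}--\ref{as:prec}, this algorithm makes at most one query per round, and
\[
\Reg\le C\Big(\frac1\eta+\eta dT+\log T\sum_{t=1}^T\min\{1,\eta\rho_t\}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor}
If there are at most $K$ distinct losses, one query per round suffices for $\Reg\le C\sqrt{(d+K\log T)T}$. If the losses are drawn i.i.d.\ from an unknown distribution on $K$ functions, the average iterate has expected excess risk at most $C\sqrt{(d+K\log T)/T}$.
\end{corollary}
This algorithm sometimes queries near an old iterate. Its guarantee concerns the regret \eqref{eq:regret}, which does not charge the query points.

\section{Conclusions}
Old queries are useful when losses recur, even if they vary quickly and carry no labels. Reuse distances up to about $d$ cost nothing compared with two-point feedback, and longer ones are paid for like delays.

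Three questions remain open.
\begin{enumerate}
\item Does Corollary~\ref{cor} hold when the query points are charged? For arbitrary orders, our bound in that setting is $O(\sqrt{dT}+K^{1/3}T^{2/3})$.
\item What is the minimax regret for horizons longer than those in Theorem~\ref{thm:lb}?
\item Do $O(\log T)$ bits and polynomial time suffice? Our results concern query complexity. The required precision exceeds standard floating point, and with several lists, evaluating \eqref{eq:rec} directly can take quasi-polynomial time.
\end{enumerate}

\appendix
\section{Proofs of the results on the estimator}

\subsection{Proof of Lemma~\ref{lm:miss}}
Ranks do not decrease along the occupied cells of the chain. Each miss is of one of three kinds.
\begin{itemize}
\item It leads to an unoccupied cell. This happens at most once.
\item It raises the rank. This happens at most $m$ times.
\item It keeps the rank $i$. Then it at least halves the number of entries of $\mathcal L_i$ in the cell, so this happens at most $\log_2T$ times for each $i$.
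\end{itemize}
The total is at most $(m+1)(1+\log_2T)\le k$.

The response function changes only at a miss. Put $\kappa=(1+\lambda)/(1-\lambda)\le1+3\lambda$. By \eqref{eq:rec}, a miss multiplies the supremum norm and the Lipschitz constant by at most $\kappa$, and $\|\psi_{I'}-\psi_I\|_\infty\le(\kappa-1)\|\psi_I\|_\infty$. Since $A>6$, we have $\kappa^k\le e^{3/(4A)}\le1+1/A\le2$. This proves the first two bounds. Summing the changes gives $\|\psi_{I_j}-\psi\|_\infty\le(\kappa^k-1)\Lambda\le\Lambda/A\le1/\sqrt d$. \qed

\subsection{Proof of Lemma~\ref{lm:ideal}}
Run both versions with the same randomness. In the ideal run, consider the event that for every anchor $a_b$, every $s\le T$ and every $0\le j\le S$, the value $f_s(a_b)$ is farther than $2M^{-2j-1}$ from $\theta_b+M^{-2j}\mathbb Z$. There are at most $T$ anchors, and $\theta_b$ is uniform and independent of $a_b$. So the event fails with probability at most $4T^2(S+1)/M$.

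On this event, a reference answer lies in the same cells as the exact value, because $\varepsilon\le M^{-2j-1}$. A probe with $J=j+1\le S$ has $|y-f_t(a_b)|\le\delta_{j+1}+\varepsilon\le2M^{-2j-1}$, so it selects the same cell in both versions. By induction over blocks, the two runs coincide. Their regrets therefore differ by at most $4T\cdot4T^2(S+1)/M\le C$. \qed

\subsection{Proof of Lemma~\ref{lm:est}}
Write $f=f_t$ and $c=f(a)$, and let $I_j$ be the cells containing $c$. We use two standard facts about $u\sim U(\mathbb S)$. First, $\PP(|\ip gu|>r)\le2e^{-dr^2/2}$ for $\|g\|\le1$. Second, by the divergence theorem, every Lipschitz $\phi$ satisfies
\begin{equation}\label{eq:stokes}
\EE[d\,\phi(u)u]=\EE_{w\sim U(\mathbb B)}\nabla\phi(w).
\end{equation}

\textbf{Part (a).} Given $\mathcal D$ and $J$, the cell $I=I_{J-1}$ is fixed. The map $\phi(w)=\psi_I((f(a+\delta_Jw)-\inf I^*)/\delta_J)$ is $2$-Lipschitz, so the vector in \eqref{eq:stokes} has norm at most $2$. The oracle error adds at most $2d\varepsilon/\delta_J\le1$.

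\textbf{Linearization.} A convex function is nearly linear close to a random point, a fact also used in \cite{lsv}. Almost surely $f$ is differentiable at $a$. Put
\[
z=\ip{\nabla f(a)}u,\qquad \Gamma=\frac{f(a+\delta_1u)+f(a-\delta_1u)-2f(a)}{\delta_1}\in[0,2].
\]
Difference quotients of a convex function are monotone, so $0\le(f(a+\delta_ju)-c)/\delta_j-z\le\Gamma$ for all $j\ge1$. By \eqref{eq:stokes}, the gradient of $x\mapsto\EE f(x+\xi/T)$ is $dT$-Lipschitz. Hence $\EE\Gamma\le dT\delta_1\le T^{-3}$.

Write $\tilde g_t=dYu$. The argument of $\psi_I$ in \eqref{eq:est} equals
\[
\frac{y-c}{\delta_J}+\frac{c-\inf I_J}{\delta_J}+\Delta(I_J),
\]
which is within $\Gamma+2/M$ of $z+\Delta(I_J)$. Define $Y^\circ=\psi_{I_{J-1}}(z+\Delta(I_J))$ if $J\le S$ and $I_{J-1}$ is occupied, and $Y^\circ=0$ otherwise. Then $|Y-Y^\circ|\le2\Gamma+4/M$, so
\begin{equation}\label{eq:lin}
\EE|Y-Y^\circ|+\EE|Y-Y^\circ|^2\le CT^{-3}.
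\end{equation}

\textbf{Part (b).} If $J$ is not a miss, Lemma~\ref{lm:miss} gives $|Y^\circ|\le|z|+1/\sqrt d$. Given $\mathcal D$, the index $J$ is a miss with probability at most $k\lambda$, and then $|Y^\circ|\le2\Lambda$. Since $\EE z^2\le1/d$,
\[
\EE(Y^\circ)^2\le\frac4d+4k\lambda\Lambda^2=\frac5d .
\]
Together with \eqref{eq:lin} and $d\le T$, this proves (b).

\textbf{Part (c).} Suppose $c$ is in a list, so that every $I_j$ is occupied. By \eqref{eq:rec},
\[
\lambda(1-\lambda)^{j-1}\psi_{I_{j-1}}(z+\Delta(I_j))=(1-\lambda)^{j-1}\psi_{I_{j-1}}(z)-(1-\lambda)^j\psi_{I_j}(z).
\]
Summing over $1\le j\le S$ gives
\[
\EE[Y^\circ\mid\mathcal D,u]=\psi(z)-(1-\lambda)^S\psi_{I_S}(z).
\]
The last term has absolute value at most $2\Lambda T^{-10}$. Also, $\EE_u|\psi(z)-z|\le\PP_u(|z|>\Lambda)\le2T^{-5}$ and $\EE_u[dzu]=\nabla f(a)$. With \eqref{eq:lin}, the event that $c$ is listed contributes at most $C/T$ to the bias. On its complement, part (a) bounds the conditional bias by $4$. \qed

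\section{Proof of Theorem~\ref{thm:H}}
By Lemma~\ref{lm:ideal}, it suffices to treat the ideal version. We may assume $2B\le T$. An incomplete last block costs at most $4B\le C\sqrt{BT}$, so we ignore it.

Let $x^*$ attain the minimum in \eqref{eq:regret}. For $t$ in block $b$, put $\nabla_t=\EE_{\xi_b}\nabla f_t(a_b)$. Convexity at $a_b$ and the Lipschitz property give
\begin{equation}\label{eq:cvx}
f_t(\bar x_b)-f_t(x^*)\le\ip{\nabla_t}{\bar x_b-x^*}+2/T .
\end{equation}

\textbf{Second moment.} Condition on the anchor, the shift and the set of probes in a block. The estimators are then independent, with means of norm at most $3$. There are at most $B$ of them, so Lemma~\ref{lm:est}(b) gives $\EE\|G_b\|^2\le16(9B^2+CdB)\le CB^2$. The standard inequality for projected gradient descent yields
\begin{equation}\label{eq:ogd}
\sum_b\EE\ip{G_b}{\bar x_b-x^*}\le\frac2\eta+\frac\eta2\sum_b\EE\|G_b\|^2\le C\sqrt{BT}.
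\end{equation}

\textbf{Bias.} Call a probe $t$ an \emph{orphan} if no reference round $s$ of its block has $f_s=f_t$. Let $O_b$ be the expected number of orphans in block $b$. Each round is a probe with probability $1/4$, independently of $\bar x_b$. Applying Lemma~\ref{lm:est}(c) given $\bar x_b$ and the set of probes, we get
\begin{equation}\label{eq:bias}
\Big\|\EE[G_b\mid\bar x_b]-\sum_{t\text{ in block }b}\nabla_t\Big\|\le CB/T+16\,O_b .
\end{equation}

A loss can produce orphans in a block only if it appears in exactly one half. If it appears there $r$ times, it produces at most $r2^{-r}\le1/2$ orphans in expectation. If that half is the second, the loss's first appearance $t$ in it has $\rho_t>B$. If that half is the first, its last appearance $t$ in it has $\rho_t^+>B$. So there are at most $2N_H$ such pairs of a block and a loss, and $\sum_bO_b\le N_H$.

Combining \eqref{eq:cvx}--\eqref{eq:bias} with $\|\bar x_b-x^*\|\le2$ proves the theorem. \qed

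\section{Proof of Theorem~\ref{thm:lb}}
We use Nemirovski's chain of linear functions \cite{nemirovski}, with an independent offset for each loss and each link. In the first epoch that reaches a link, these offsets act as fresh noise. As a result, the learner advances by at most one link per epoch.

\textbf{The instance.} Put $\gamma=1/(8n^{3/2})$, $\ell=\ln(200T^2)$ and $\sigma=\gamma/(4\sqrt{2\ell})$. Draw independent $v_i\sim\mathcal N(0,\mathrm{Id}/d)$ and $\zeta_{j,i}\sim\mathcal N(0,\sigma^2)$ for $i\le n$ and $j\le K$. Define
\[
\phi_j(x)=\max_{i\le n}\{\ip{v_i}x-i\gamma+\zeta_{j,i}\},\qquad F_j(x)=\tfrac13\max\{\phi_j(x),\,3\|x\|-5\}.
\]
Let $E_0$ be the event that $|\zeta_{j,i}|\le\gamma/4$ and $|\ip{v_i}{v_{i'}}-\mathbf 1\{i=i'\}|\le1/(4n)$ for all indices. For large $C_0$, Gaussian tails and Bernstein's inequality show that each condition fails with probability at most $2e^{-\ell}$. Hence $\PP(E_0)\ge0.98$.

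On $E_0$, each $F_j$ is convex and $1$-Lipschitz. The vector $v=\sum_iv_i$ satisfies $\|v\|^2\le5n/4$ and $\ip{v_i}v\ge3/4$. Put $x^\circ=-v/\|v\|$. Then
\begin{equation}\label{eq:range}
\phi_j(x^\circ)\le-\frac1{2\sqrt n},\qquad \phi_j(x)\ge-\frac{\|v\|}n-2n\gamma\ge-\frac3{2\sqrt n}\quad(x\in\mathbb B),
\end{equation}
where the lower bound replaces the maximum by the average. Also $\phi_j(x)\le2\|x\|$ everywhere. Thus $F_j=\phi_j/3$ and $|F_j|\le1$ on $\mathbb B$, while $F_j(x)=\|x\|-5/3$ for $\|x\|\ge5$. We may therefore assume that the learner queries only in $5\mathbb B$ and observes $\phi_j$.

\textbf{A truncated game.} Consider the game in which answers in epoch $r$ use only the links $i\le r$. Let $E_1$ be the event that in this game, for every $r$, every point $w$ played or queried in epoch $r$ satisfies $|\ip{v_i}w|\le\gamma/4$ for all $i\ge r$.

On $E_0\cap E_1$, link $r$ has value at least $-r\gamma-\gamma/2$ at such a point, and every later link has value at most $-r\gamma-\gamma/2$. So the truncated and true games coincide on $E_0\cap E_1$.

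\textbf{Probability of $E_1$.} We work in the truncated game, without conditioning on $E_0$. Fix an epoch $r$, with permutation $\pi$ and queries $w_1,\dots,w_K$. Put $o_j=\ip{v_r}{w_j}+\zeta_{\pi(j),r}$. Let $\mathcal G_j$ be generated by the learner's seed, all $v_i$ and $\zeta_{\cdot,i}$ with $i<r$, and $o_1,\dots,o_j$. The play and the query at position $j$ are $\mathcal G_{j-1}$-measurable.

Each offset $\zeta_{\pi(j),r}$ is used here for the first time. So $v_r$ given $\mathcal G_j$ is Gaussian, with mean $\mu_j$ and covariance $\Sigma_j\preceq\mathrm{Id}/d$, where $\mu_0=0$ and
\[
\mu_j-\mu_{j-1}=\frac{\Sigma_{j-1}w_j}{(w_j^\top\Sigma_{j-1}w_j+\sigma^2)^{1/2}}\,Z_j .
\]
Here $Z_j$ is standard normal given $\mathcal G_{j-1}$. Replace $Z_j$ by $Z_j\mathbf 1\{|Z_j|\le\sqrt{2\ell}\}$ in these increments. This gives martingale differences of norm at most $\beta=5\sqrt{2\ell}/(d\sigma)$.

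By \cite[Theorem 3.5]{pinelis}, a Hilbert-space martingale started at $0$, with $K$ increments of norm at most $\beta$, has maximal norm above $\beta\sqrt{2K\ell}$ with probability at most $2e^{-\ell}$. Hence, outside an event of probability $2(K+1)e^{-\ell}$, and for large $C_0$,
\[
\max_j\|\mu_j\|\le\frac{10\,\ell\sqrt K}{d\sigma}\le\frac\gamma{40}.
\]

Let $w$ be the play or the query at position $j$. The last bound gives $|\ip{\mu_{j-1}}w|\le\gamma/8$. Given $\mathcal G_{j-1}$, the variables $\ip{v_r-\mu_{j-1}}w$ and $\ip{v_i}w$ for $i>r$ are centered Gaussians of variance at most $25/d$. Each exceeds $\gamma/8$ in absolute value with probability at most $2e^{-\ell}$. A union bound gives
\[
\PP(E_1^c)\le2e^{-\ell}(T+n+2Tn)\le0.04,\qquad\text{so}\qquad\PP(E_1\mid E_0)\ge0.9 .
\]

\textbf{Regret.} On $E_0\cap E_1$, every play has $\phi_j(x_t)\ge-2n\gamma=-1/(4\sqrt n)$. By \eqref{eq:range}, the regret against $x^\circ$ is then at least $T/(12\sqrt n)$. On all of $E_0$ it is at least $-T/(3\sqrt n)$. Its expectation given $E_0$ is therefore at least
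\[
\Big(\frac{0.9}{12}-\frac{0.1}3\Big)\frac T{\sqrt n}=\frac{\sqrt{KT}}{24}.
\]
The event $E_0$ depends only on the instance, so some instance in $E_0$ attains this bound. \qed

\section{Proofs of the results for arbitrary orders}

\subsection{Proof of Theorem~\ref{thm:any}}
Again we treat the ideal version. Write $\hat g_t=W_t\tilde g_t$, and let $u_t$ be the direction drawn for round $t$. Two properties follow from the construction.
\begin{itemize}
\item[(P1)] The iterate $p_b$ depends only on the randomness of earlier blocks and on the coins of intervals that end before $b$. So $i_t$, $e(t)$ and $\tilde g_t$ do not depend on the coin of any interval containing $b(t)$ or a later block.
\item[(P2)] The direction $u_t$ affects neither $i_t$, $e(t)$ and $W_t$, nor $p_b$ for $b\le e(t)$. This holds because the ideal cell does not depend on $u_t$.
\end{itemize}

\textbf{Step 1: Waiting times.} Fix $t$, put $b=b(t)$, and let $t=t_0<t_1<\cdots$ be the successive rounds with loss $f_t$. Set $t_j=\infty$ after the last one.

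We define a sequence of trials $j=1,2,\dots$. If $t_j$ is finite and $b(t_j)\le e_m(b)$, let $i(j)$ be the least $i$ with $b(t_j)\le e_i(b)$. By \eqref{eq:win}, $b(t_j)\in V_{i(j)}(b)$. Trial $j$ succeeds if round $t_j$ has color $i(j)$. Every other trial is decided by an independent auxiliary coin with success probability $q$. Let $j^*$ be the first success, and put
\[
\tau_t=t_{j^*}-t,\qquad\omega_t=d+2\min\{\tau_t,1/\eta\},\qquad\Omega=\sum_t\EE\,\omega_t .
\]
The variable $\tau_t$ depends only on the colors of later rounds and on auxiliary coins.

Suppose $\tau_t\le1/\eta$. Then $b(t_{j^*})\le b+h_m\le e_m(b)$, so $f_t(a_b)\in\mathcal L_i(b)$ for $i=i(j^*)$, and $i_t\le i$. If $i\ge2$, then $b(t_{j^*})>e_{i-1}(b)\ge b+h_i/2$, which gives $dh_i\le2\tau_t$. If $i\le1$, then $dh_i=d$. When $\tau_t>1/\eta$, we still have $dh_{i_t}\le dh_m\le2/\eta$. So in all cases
\begin{equation}\label{eq:wait}
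d\,h_{i_t}\le\omega_t .
\end{equation}

Since $\PP(j^*>j)=(1-q)^j$,
\[
\EE\min\{\tau_t,1/\eta\}\le\sum_{j\ge0:\,t_j<\infty}(1-q)^j\min\{\rho^+_{t_j},1/\eta\}.
\]
Summing over $t$ gives
\begin{equation}\label{eq:Omega}
\eta\,\Omega\le\eta dT+\frac2q\sum_t\min\{1,\eta\rho_t\}.
\end{equation}
As $1/q=O(\log T)$, it remains to prove $\Reg\le C(1/\eta+\eta\Omega)$.

\textbf{Step 2: Reduction to linear losses.} Let $b=b(t)$ and $\bar g_t=\EE[\hat g_t\mid p_b]$. By (P1), averaging over the coins of the intervals containing $b$ and over the color of $t$ gives
\[
\bar g_t=\EE[\tilde g_t\mid p_b,\ t\text{ is a probe}].
\]
By Lemma~\ref{lm:est} and Step 1, $\|\bar g_t\|\le3$ and $\|\bar g_t-\nabla_t\|\le C/T+4\PP(\tau_t>1/\eta)$. Moreover, $\sum_t\PP(\tau_t>1/\eta)\le\eta\Omega$.

The projection satisfies $\ip{\nu_b}{p_b-x^*}\ge\|p_b-\bar x_b\|$. Therefore $\ip{\bar g_t}{\bar x_b-x^*}\le\ip{\bar g_t+3\nu_b}{p_b-x^*}$. With \eqref{eq:cvx}, we obtain
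\begin{equation}\label{eq:red}
\Reg\le C+C\eta\Omega+\EE\sum_t\ip{\hat g_t+3\nu_{b(t)}}{p_{b(t)}-x^*}.
\end{equation}

\textbf{Step 3: Delayed gradient descent.} For the analysis, continue \eqref{eq:upd} up to block $\bar b=\lceil T/d\rceil+2h_m$, with no probes or list entries after round $T$. All deliveries occur by then, and $d\bar b\le6T$. Expanding $\|p_{b+1}-x^*\|^2$ gives
\[
\sum_{b\le\bar b}\ip{U_b+3d\nu_b}{p_b-x^*}\le\frac1{2\eta}+\eta\sum_b\|U_b\|^2+54\eta dT .
\]
Each $\ip{\nu_b}{p_b-x^*}$ is nonnegative, and $p_{b(t)}-p_{e(t)}=\eta\sum_{b(t)\le b<e(t)}(U_b+3d\nu_b)$. Hence the sum in \eqref{eq:red} is at most $1/(2\eta)+54\eta dT+\eta(Q_1+Q_2+Q_3)$, where
\[
Q_1=\sum_t\|\hat g_t\|^2,\qquad
Q_2=3d\sum_t\sum_{b(t)\le b<e(t)}\ip{\hat g_t}{\nu_b},
\]
\[
Q_3=\sum_{s\ne t}\mathbf 1\{b(t)\le e(s)\le e(t)\}\ip{\hat g_s}{\hat g_t}.
\]
Since $dT\le\Omega$, it suffices to show that each $Q_i$ has expectation at most $C\Omega$.

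\textbf{Step 4: The terms $Q_1$ and $Q_2$.} Average over the coins using (P1), and then use \eqref{eq:wait}. Next, apply Lemma~\ref{lm:est}(b) given $p_{b(t)}$, all colors and the auxiliary coins. This yields
\[
\EE\|\hat g_t\|^2=4\,\EE[h_{i_t}\|\tilde g_t\|^2]\le\frac4d\,\EE[\omega_t\|\tilde g_t\|^2]\le C\,\EE\omega_t .
\]
For $Q_2$, integrate over $u_t$ first, using (P2) and Lemma~\ref{lm:est}(a). Since $e(t)-b(t)\le2h_{i_t}$,
\[
\EE Q_2\le18\sum_t\EE[W_t\,dh_{i_t}]\le36\sum_t\EE[dh_{i_t}]\le36\,\Omega .
\]

\textbf{Step 5: The term $Q_3$.} Fix $s\ne t$ and all randomness except $u_s$ and $u_t$. The pair contributes only if the intervals $[b(s),e(s)]$ and $[b(t),e(t)]$ meet. The anchor and interval of the round whose block comes first do not depend on $(u_s,u_t)$. So the event that the intervals meet does not depend on $(u_s,u_t)$ either.

If they meet, neither estimate is delivered before the other round's anchor is chosen. By (P2), both anchors, weights and delivery blocks are then fixed, and $\tilde g_s,\tilde g_t$ are independent. Lemma~\ref{lm:est}(a) bounds the conditional expectation of the pair's term by $9W_sW_t$. When two intervals meet, one of them starts inside the other. Therefore
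\begin{equation}\label{eq:pairs}
\EE Q_3\le18\sum_t\sum_{s\ne t}\EE\big[W_sW_t\mathbf 1\{b(t)\le b(s)\le e(t)\}\big].
\end{equation}

In each term, condition on everything except the coins of the intervals containing $b(s)$. By (P1), this fixes $i_s$, $i_t$ and $e(t)$. There are two cases.

If $b(s)=b(t)$, the two survival events are nested. The conditional mean of $W_sW_t$ is then at most $4\min\{h_{i_s},h_{i_t}\}$. There are at most $d$ such $s$, so by \eqref{eq:wait} they contribute at most $4\,\EE\omega_t$ to the inner sum.

If $b(s)>b(t)$, each survival event prescribes the coins along a chain of dyadic intervals above its block. Suppose the chains share an interval. Then they share the smallest dyadic interval containing both blocks, and they prescribe opposite values there, so $W_sW_t=0$. Otherwise the two events are conditionally independent. Either way, the conditional mean of $W_sW_t$ is at most twice that of $W_t$. At most $2dh_{i_t}$ rounds $s$ have $b(t)<b(s)\le e(t)$, so they contribute at most $4\,\EE[W_t\,dh_{i_t}]\le8\,\EE\omega_t$.

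Thus \eqref{eq:pairs} is at most $216\,\Omega$. Together with \eqref{eq:Omega} and \eqref{eq:red}, this proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor}}
We may assume $d+K\log T\le T$. Take $\eta=((d+K\log T)T)^{-1/2}$, which lies in $[1/T,1/d]$. Since $\sum_t\min\{1,\eta\rho_t\}\le K+\eta KT$, Theorem~\ref{thm:any} gives the regret bound.

For i.i.d.\ losses with mean $f$, apply this bound conditionally on the loss sequence. The play $x_t$ is independent of $f_t$, so $\EE f_t(x_t)=\EE f(x_t)$. Jensen's inequality then gives the bound on $\EE f(\frac1T\sum_tx_t)-\min_\X f$. \qed

\end{document}
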